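# Phase diffusion and burst synchronization in networks of chaotic map-based neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fixed finite network of identical piecewise linear Courbage–Nekorkin–Vdovin neurons, on an explicit open set of parameters with chaotic bursts. The neurons interact through threshold synapses that stay open throughout a burst, with strengths of the order of the time-scale parameter $\varepsilon$. The initial state has a density on the bursting and resting regions, and no noise is added. We prove that, as $\varepsilon\to0$, the phases followed over order $1/\varepsilon$ bursts converge to a system of Kuramoto type driven by independent Brownian motions. We give formulas for its coupling function and diffusion constant. The fluctuation of one interburst interval converges to the sum of a Gaussian and a Rayleigh variable. For two neurons we find the stationary law of the limiting phase difference.

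**Chaotic neurons can lock their bursts although their spikes remain irregular. The usual explanation treats each cell as a clock and its chaos as a noise that makes the clock wander. In this paper that explanation is proved for a map-based neuron with slow recovery and weak threshold synapses. The noise has two sources of equal order. One is the irregular spiking during a burst. The other is the delay with which the trajectory leaves the chaotic set after that set has stopped attracting. Synapses compete with this noise when their strength is comparable with the rate of recovery.**

## I. Introduction

Maps are used as neuron models chiefly to study collective activity. Simulations of coupled chaotic maps show regularization of bursts [2], anti-phase bursting [3], a transition to phase synchronization [4], and several regimes produced by threshold synapses [5]. Such effects are commonly interpreted through phase equations in which chaos plays the part of noise [6]. For periodic relaxation oscillators, the action of threshold synapses and the phase reduction are well understood [7,8]. For chaotic bursters we know of no derivation of the noisy phase equations.

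Courbage, Nekorkin and Vdovin [1] built a neuron whose spikes are generated by a Lorenz-type map. They found an invariant region, studied the attractor numerically, and proposed the model as a unit for networks. Its one-dimensional fast map has since been analyzed rigorously [9]. Maslennikov and Nekorkin [10] described the delayed boundary crisis that ends a burst in this kind of system. Jaquette et al. [11] studied interburst intervals of the related Rulkov map, numerically and through a random substitute for the fast dynamics.

The closest mathematical results are the averaging and fluctuation theorems of Dolgopyat [12] and of De Simoi and Liverani [13], and the diffusion limit for the energies of weakly coupled chaotic flows [14]. In those settings the fast motion is chaotic at all times. Here the fast chaotic attractor is destroyed and recreated in every cycle. Moreover, a cycle lasts of order $1/\varepsilon$ steps and fluctuates by $\varepsilon^{-1/2}$ steps, while a synapse changes its mean length by only $O(1)$ steps. We must therefore compute that change with an error much smaller than one step.

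Our aim is to derive the phase equations from the map itself. Section II gives the model and the theorems. Section III treats the fast map, and Sec. IV treats one cycle of bursting. Section V computes the response to a synaptic input, and Sec. VI derives the phase equations. Section VII describes the regimes of two neurons.

## II. A model for a network of bursting cells

A single neuron is the map [1]

$$f:\quad \bar x=x+F(x)-y-\beta H(x-d),\qquad \bar y=y+\varepsilon(x-J).\tag{1}$$

Here $\beta>0$, $H$ is the indicator of $[0,\infty)$, and

$$F(x)=\begin{cases}-m_0x,&x\le J_{\min},\\ m_1(x-a),&J_{\min}\le x\le J_{\max},\\ -m_0(x-1),&x\ge J_{\max},\end{cases}\qquad J_{\min}=\frac{am_1}{m_0+m_1},\quad J_{\max}=\frac{m_0+am_1}{m_0+m_1}.$$

Put $q=1+m_1$. Throughout the paper we assume

$$\begin{gathered}0<m_0<1,\qquad \tfrac{1+\sqrt5}{2}<q<2,\qquad J_{\min}<J<d-\beta/q,\\ m_1(d-J_{\min})<\min\{\beta/q,\ J_{\max}-d\}.\end{gathered}\tag{2}$$

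These conditions hold for the bursting parameters $m_0=0.4$, $m_1=0.65$, $a=0.2$, $d=0.3$, $\beta=0.25$, $J=0.13$ of [1].

We couple $N$ neurons by threshold synapses of the kind used in [5,7]:

$$\begin{aligned}\bar x_i&=x_i+F(x_i)-y_i-\beta H(x_i-d)+\varepsilon\sum_{j\ne i}K_{ij}H(x_j-\theta),\\ \bar y_i&=y_i+\varepsilon(x_i-J),\qquad\qquad J_{\min}<\theta<d-\beta/q.\end{aligned}\tag{3}$$

The $K_{ij}$ are arbitrary fixed real numbers. A neuron is *active* when $x\ge\theta$, and it *spikes* when $x\ge d$. Upward and downward crossings of $\theta$ are *onsets* and *offsets*. Let $\tau_i^1<\tau_i^2<\dots$ be the onset times of neuron $i$.

On the middle branch of $F$ the fast map is

$$g_y(x)=qx-am_1-y-\beta H(x-d).$$

Put

$$y_-=F(J_{\min}),\quad y_+=F(d-\beta/q),\quad p(y)=a+y/m_1,\quad b(y)=d+F(d)-y-\beta.$$

The point $p(y)$ is fixed by the left branch, and $b-p=q(y_+-y)/m_1$. For $y_-\le y\le y_+$ the interval $I_y=[b(y),b(y)+\beta)$ is invariant. It collides with $p(y)$ at $y=y_+$. This is the boundary crisis.

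We show in Sec. III that $g_y$ has a unique absolutely continuous invariant probability on $I_y$. Under this measure, the number of spikes in $n$ steps has mean $nr(y)$ and variance $n\Sigma^2(y)+O(1)$. The mean speeds of $y$ during a burst and at rest, in units of $\varepsilon$, are

$$V(y)=\frac{y-F(J)+\beta r(y)}{m_1},\qquad U(y)=J+\frac{y}{m_0}.$$

By invariance, $V$ is the mean of $x-J$. Hence both speeds are positive by (2). Write $V_\pm=V(y_\pm)$ and $U_\pm=U(y_\pm)$, and put

$$\Phi(y)=\int_{y_-}^{y}\frac1V,\qquad B=\Phi(y_+),\qquad P=B+\int_{y_-}^{y_+}\frac1U .$$

Let $\mathcal D$ consist of the points with $y_-<y<y_+$ that are bursting ($x\in I_y$) or resting ($x<J_{\min}$). A bursting point has *phase* $\Phi(y)$, and a resting point has phase $P-\int_{y_-}^y1/U$. Define a $P$-periodic function $Z$ of the phase by $Z=1/V(y)$ on $(0,B)$ and $Z=-1/U(y)$ on $(B,P)$. The coupling function is

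$$\Gamma(\psi)=Z(\psi+B)-Z(\psi).\tag{4}$$

Finally, let $\omega_0=1$, and let $\omega_{k+1}$ be $q\omega_k$ if $q\omega_k\le1$ and $q\omega_k-1$ otherwise. Put

$$\nu=\sum_{k\ge0}\frac{\omega_k}{q^{k}},\quad \kappa=\frac{qV_+}{m_1\beta\nu},\quad \rho=\frac{1+V_+/U_+}{\sqrt\kappa},\quad \sigma^2=\frac{\beta^2}{m_1^2}\int_{y_-}^{y_+}\frac{\Sigma^2}{V^3},$$

$$D=\sigma^2+(2-\pi/2)\rho^2>0.$$

In both theorems we consider (3) under (2), with $N$ fixed. The initial state has a probability density on $\mathcal D^N$ that does not depend on $\varepsilon$.

**Theorem 1.** *For each $i$, as $\varepsilon\to0$, the variables*

$$\sqrt\varepsilon\,(\tau_i^{k+1}-\tau_i^k-P/\varepsilon),\qquad k\ge1,$$

*converge in finite-dimensional distributions to independent copies of $\sigma\mathcal N+\rho\mathcal R$. Here $\mathcal N$ is standard normal, $\mathcal R$ is independent of $\mathcal N$, and $\mathbb P(\mathcal R>u)=e^{-u^2/2}$ for $u\ge0$.*

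**Theorem 2.** *There are numbers $\Pi_\varepsilon\sim P/\varepsilon$, determined by the single neuron (1), with the following property. As $\varepsilon\to0$, the processes*

$$\psi_i^\varepsilon(t)=\varepsilon\,(k\Pi_\varepsilon-\tau_i^k),\qquad k=1+\lfloor t/\varepsilon\rfloor,$$

*converge jointly in law, on every bounded time interval, to the solution of*

$$\mathrm d\psi_i=\sum_{j\ne i}K_{ij}\,\Gamma(\psi_i-\psi_j)\,\mathrm dt+\sqrt D\,\mathrm dw_i .\tag{5}$$

*The $w_i$ are independent standard Brownian motions, and $\psi_i(0)$ is the phase of the initial state of neuron $i$.*

## III. One-dimensional dynamics with frozen recovery variable

In the coordinate $\xi=(x-b)/\beta$, the map $g_y$ becomes $\xi\mapsto q\xi+\alpha \pmod 1$, with $\alpha=q(y_+-y)/\beta$. By (2), $0\le\alpha<2-q$ on $[y_-,y_+]$ and slightly below $y_-$. The discontinuity $\xi_\alpha=(1-\alpha)/q$ divides $[0,1)$ into a left part $R_0$ and a right part $R_1$.

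Let the initial point be uniform on an interval, and write $H_n=H(x_n-d)$. Given the *itinerary* $H_0,\dots,H_n$, the $n$th iterate is uniform on an interval $S_n$. These intervals form a Markov chain, as in Hofbauer's construction [15]. One maps $S_n$, cuts the image at $\xi_\alpha$, and chooses a part with probability proportional to its length.

**Lemma 1.** *There are $C$ and $\lambda<1$, independent of $\alpha$, with the following properties.*

*(a) $\mathbb E|S_n|^{-1}\le C(\lambda^n/|S_0|+1)$.*

*(b) The chain has loops at $R_0$ of lengths 2 and 3, with probabilities $q^{-2}$ and $q^{-3}$. The first has one spike, and the second has one or two. For $\alpha>0$ both are first returns.*

*(c) The law of $S_n$ is within $C\lambda^n/|S_0|$ of a unique stationary law in total variation. The probability of avoiding $R_0$ for $n$ steps obeys the same bound.*

*Proof.* (a) The expectation equals the number of possible continuations of the itinerary divided by $q^n|S_0|$. A cut is followed by images near $0$ and $1$, away from $\xi_\alpha$. So a short interval has at most two descendants after two steps, and any interval has at most four. Hence $\mathbb E|S_2|^{-1}\le2q^{-2}/|S_0|+C$. Since $q^2>2$, (a) follows.

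(b) The inequality $q^2>q+1$ implies that the image of each $R_j$ contains the other. This gives the first loop.

The same inequality gives $2-q<2/(q^2+q+1)$. If $\alpha\le1/(q^2+q+1)$, we have the loop $R_0\to[\alpha,\xi_\alpha)\to R_1\to R_0$. Otherwise $2-q-\alpha$ satisfies this bound, and the symmetry $\xi\mapsto1-\xi$ gives $R_0\to R_1\to[\xi_\alpha,q+\alpha-1)\to R_0$. A transition $S\to S'$ has probability $|S'|/(q|S|)$, which gives the stated probabilities.

(c) Following Williams [16], always choose the longer part. The length grows by a factor of at least $q^2/2$ every two steps, until two consecutive cuts occur. The second of these cuts produces $R_0$ or $R_1$. Together with (b), this shows that for every $C'$ and every sufficiently large fixed $n$,

$$\mathbb P(S_n=R_0)\ge c>0\quad\text{whenever }|S_0|^{-1}\le C'.$$

Thus a power of the chain contracts the function $|S|^{-1}$ in mean, up to a constant, and satisfies a minorization on a large sublevel set. These are the hypotheses of Harris's theorem [17]. It gives geometric convergence with prefactor $O(|S_0|^{-1})$, with constants depending only on those in the two hypotheses. The same hypotheses give the geometric tail of the hitting time. ∎

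Averaging the uniform laws on intervals over the stationary law gives the unique absolutely continuous invariant probability. Its density is bounded and the correlations of $H_n$ decay exponentially, uniformly in $y$. So $r$ and $\Sigma^2$ are well defined.

**Lemma 2.** *Consider two processes on the line with the same initial law and the same rule for reading symbols. At each step, each applies an expanding affine map determined by its itinerary. Suppose that the first is conditionally uniform on intervals $S_k$, and that the two maps differ by at most $\eta$ on these intervals. Then, at any stopping time bounded by $n$, the joint laws of itinerary and position differ in total variation by at most*

$$C\eta\sum_{k<n}\mathbb E|S_k|^{-1}.$$

*Proof.* Use the first process for $k$ steps and the second afterwards. Changing $k$ to $k+1$ moves the ends of the image of $S_k$ by at most $\eta$. This changes the uniform law on that image by $O(\eta/|S_k|)$. Later steps do not increase total variation. Sum over $k$. ∎

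Apply this to $g_y$ and $g_{y'}$, started on a common interval. With Lemma 1 it gives

$$|r(y)-r(y')|\le C(n|y-y'|+\lambda^n)\quad\text{for all }n.\tag{6}$$

In the same way each correlation is continuous in $y$, and hence so is $\Sigma^2$.

## IV. Relaxation dynamics and the statistics of bursts

### A. Segments and kicks

Put $L=\lceil\log^2\varepsilon\rceil$. We write $\tilde O(X)$ for $O(L^CX)$ with some $C$. A quantity is *negligible* if it is $O(\varepsilon^m)$ for every $m$. Constants in a conclusion depend only on the parameters and on the constants in its hypotheses.

We follow the system for $O(\varepsilon^{-2})$ steps. We may therefore discard events of negligible probability, stopping the process when one occurs. We do so without further mention, and we omit negligible errors.

Replace $y_i$ by $y_i-\varepsilon\sum_jK_{ij}H(x_j-\theta)$. Each neuron then follows the *free* map $f$, except that $y_i$ receives a *kick* $-\varepsilon K_{ij}$ at each onset of $j$ and a kick $+\varepsilon K_{ij}$ at each offset of $j$.

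To bound the number of kicks in advance, we freeze the output of any neuron that crosses $\theta$ twice within $c/\varepsilon$ steps. There are then $O(1)$ kicks in $O(1/\varepsilon)$ steps. The lemmas below show that, for small $c$, freezing has negligible probability.

By approximating the initial density in $L^1$, we may assume that the initial law is uniform on a product of horizontal segments of fixed length, in a compact part of the interior of $\mathcal D^N$. Let $\mathcal F_n$ record the positions of all $x_i$ relative to $J_{\min},\theta,d$ up to time $n$. Given this record, the dynamics is a product of affine maps. By induction:

*Given $\mathcal F_n$, the neurons are independent, and neuron $i$ is uniform on a segment $S_i(n)$.*

These segments are a simple case of the standard pairs used in [12,13]. We call a segment $S$ *tame* if $\log(1/|S|)=\tilde O(1)$.

The output of an active neuron is constant. Hence, if at the start of a burst we also condition on the exact states of the other neurons, the kicks received up to the offset form a fixed list. Our estimates for a burst concern one neuron with such a list, and they are uniform in the list.

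Let $s=\varepsilon/m_1+O(\varepsilon^2)$ be the small root of $s^2-m_1s+\varepsilon=0$. In the middle strip, $Df$ has eigenvectors $(1,s)$ and $\mathbf e=(1,m_1-s)$, with eigenvalues $q-s$ and $1+s$. In terms of the *level* $v=y-s(x-J)$, the map is

$$\bar x=g_v(x)-s(x-J),\qquad \bar v=v+s\,[v-F(J)+\beta H(x-d)].\tag{7}$$

A segment is *flat* if $v$ is constant on it. Segments of slope $O(\varepsilon)$ keep such a slope and flatten exponentially fast. The level of a segment is that of its midpoint.

A *burst segment* is a tame segment of slope $O(\varepsilon)$, with $v\ge y_--O(\varepsilon^{3/4})$ and $\theta\le x\le b(v)+\beta+O(\varepsilon^{3/4})$, that is of at least one of two kinds:

- *subcritical:* both $y_+-v$ and $x-p(v)$ are at least $c\varepsilon^{2/3}$;
- *critical:* $|v-y_+|=\tilde O(\sqrt\varepsilon)$.

By (7), a subcritical orbit comes within $O(\varepsilon)$ of $I_v$ in $O(L)$ steps. It stays there while $y_+-v\ge c\varepsilon^{2/3}$. During that time $\theta<x<J_{\max}$, and $y$ increases by at least $c\varepsilon$ per step, apart from kicks.

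A cut at $\theta$ only shortens the active part of a segment. So the proof of Lemma 1(a) applies as long as $v\le y_++o(1)$. For a burst segment $S$ it gives

$$\zeta_n:=\mathbb E\big[|S_n|^{-1};\ \text{still active}\big]\le C(\lambda^n/|S|+1).\tag{8}$$

In particular, the active segments stay tame and the density of $x_n$ on them is $O(\zeta_n)$. After $\tilde O(1)$ steps we have $\zeta_n=O(1)$.

### B. Slow motions and the onset of a burst

Let $s_0=\varepsilon/m_0+O(\varepsilon^2)$ be the small root of $s_0^2-m_0s_0+\varepsilon=0$. For $x<J_{\min}$, the function $\Lambda=y+m_0J+s_0(x-J)$ is multiplied by $1-s_0$ at each free step. Thus the *clock*

$$\chi=\frac{\log\big(\Lambda/(m_0U_-)\big)}{\log(1-s_0)}$$

increases by exactly one. It satisfies

$$\chi=-\frac1\varepsilon\int_{y_-}^y\frac1U+O(1),\qquad \partial_y\chi=-\frac{1+O(\varepsilon)}{\varepsilon U(y)},\qquad \partial_x\chi=O(1).\tag{9}$$

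The other eigenvalue is $1-m_0+s_0$. So free orbits approach an invariant *slow line*, of slope $-m_0+s_0$, at a fixed exponential rate.

**Lemma 3.** *Suppose that an offset occurs at level $y_++o(1)$, on a tame segment that is flat up to a negligible angle. Whatever the kicks, the orbit enters $x<J_{\min}$ after $O(1)$ steps. If it enters at time $n$ and at the point $z$, then its next onset occurs at time $n-\chi(z)+O(L)$, on a subcritical segment of level $y_-+\tilde O(\varepsilon)$. The last assertion also holds for an initial resting segment.*

*Proof.* On $[J_{\min},\theta]$ we have $F(x)-y\le-c$. This proves the first assertion.

At entry, $\Lambda$ varies over the segment by an amount of order $\varepsilon|S|$. During the rest this amount decreases by a bounded factor, while the fast component of the segment dies out. So the segment remains tame and aligns with the slow line. Each kick changes the clock by $O(1)$.

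Put $\hat x=x-J_{\min}$ and $\hat y=y_--y$. Apart from kicks, for $x<d$ the map is

$$\hat x\mapsto\hat x+\max(-m_0\hat x,\,m_1\hat x)+\hat y,\qquad \hat y\mapsto\hat y+\varepsilon(J-x).$$

At rest $\hat x=\hat y/m_0+O(\varepsilon)$ after a transient, and $\hat x$ is negative until $\hat y\ge-C\varepsilon$. Since $J>J_{\min}$, after $O(1)$ further steps both variables are positive and of order $\varepsilon$, and $\hat y$ exceeds the total size of the kicks. After $m$ more steps, $\hat x$ has increased monotonically to order $\varepsilon q^m$. So the onset occurs when $q^m\asymp1/\varepsilon$.

A slope $k$ is mapped to $(k+\varepsilon)/(1+F'-k)$. The bounded number of steps near the corner therefore leaves the slope in a compact subset of $(-\infty,0)$, away from that of $\mathbf e$. The last $m$ steps reduce it to $O(\varepsilon)$. Finally, a cut selects a part of relative length below $e^{-L}$ with negligible probability. So these $O(L)$ steps preserve tameness. ∎

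### C. Chaotic motions before the crisis

Put $y_*=y_+-\varepsilon^{2/3}$.

**Lemma 4.** *Start from a subcritical segment of level $v_0\le y_*$, and let $n_*$ be the first time its level reaches $y_*$. Then*

$$\Phi(v_n)=\Phi(v_0)+\varepsilon n+\tilde O(\sqrt\varepsilon)\quad(n\le n_*),\qquad \mathbb En_*=\frac{\Phi(y_*)-\Phi(v_0)}{\varepsilon}+\tilde O(1).$$

*If $v_0=y_-+\tilde O(\varepsilon)$, then $\sqrt\varepsilon(n_*-B/\varepsilon)\to\sigma\mathcal N$ in law, and the second moments converge.*

*Proof.* By (6), $V(y)-V(y')=\tilde O(|y-y'|+\varepsilon)$. Since $n_*=O(1/\varepsilon)$, equation (7) gives

$$\frac{\Phi(v_n)-\Phi(v_0)}\varepsilon=n+\sum_{k<n}\gamma_k+\tilde O(1),\qquad \gamma_k=\frac{\beta\,(H_k-r(v_k))}{m_1V(v_k)}.$$

Condition on the segment at time $k$, and wait $\tilde O(1)$ steps until $\zeta=O(1)$. Only a mass $\tilde O(\varepsilon)$ then lies outside $I_{v_k}$. Compare the following steps with the frozen map by Lemma 2, and use Lemma 1(c). For a suitable $m=\tilde O(1)$ this yields $\mathbb E(\gamma_{k+m}\mid\mathcal F_k)=\tilde O(\varepsilon)$.

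The process

$$\mathbb E\Big(\sum_{k<n+m}\gamma_k\,\Big|\,\mathcal F_n\Big)-\sum_{k<n}\mathbb E(\gamma_{k+m}\mid\mathcal F_k)$$

is a martingale with increments $\tilde O(1)$. It differs from $\sum_{k<n}\gamma_k$ by $\tilde O(1)$. Azuma's inequality and optional stopping give the two displayed assertions.

Now sample this martingale in blocks of $l=\lfloor\varepsilon^{-1/5}\rfloor$ steps. Freezing the level on a block costs $\tilde O(l^2\varepsilon)$ in total variation, and hence $o(l)$ in the second moment. So the conditional variance of a block is $l[\beta^2\Sigma^2/(m_1V)^2+o(1)]$. The sum of these variances, multiplied by $\varepsilon$, is bounded and tends to $\sigma^2$. The martingale central limit theorem completes the proof. ∎

Here and in Sec. VI we use that theorem in the following form [18, Ch. 7]. Suppose that the largest jump of a sequence of martingales tends to zero in $L^2$, and that their predictable covariations converge in probability to a continuous deterministic function. Then the martingales converge to the Gaussian martingale with that covariation.

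### D. Passage through the crisis

We first need a hitting-time estimate for $T\xi=q\xi\pmod1$. It is a version, for growing holes, of the escape formulas in [19].

**Lemma 5.** *Let $\xi$ have a law that is a mixture of uniform laws on intervals $S\subset[0,1)$, with $\mathbb E|S|^{-1}=O(1)$. Let $\eta_n=\max(0,c_1\varepsilon n+c_2\sqrt\varepsilon)$. The probability that $T^n\xi\notin[1-\eta_n,1)$ for all $n\le c_3/\sqrt\varepsilon$ is*

$$\exp\Big(-\nu^{-1}\sum_{n\le c_3/\sqrt\varepsilon}\eta_n\Big)+o(1).$$

*Proof.* The invariant measure $\mu$ of $T$ has density $\nu^{-1}\sum_jq^{-j}1_{[0,\omega_j)}$ [20]. Let $k$ be the first $j\ge1$ with $\omega_j=1$, or $\infty$ if there is none. Put $E=[1-\eta,\,1-q^{-k}\eta)$. In both cases $\mu(E)\sim\eta/\nu$ as $\eta\to0$.

For fixed $j\ge1$ and small $\eta$, the image $T^jE=[\omega_j-q^j\eta,\ \omega_j-q^{j-k}\eta)$ misses $E$. For all $j$, Lemma 1(a) gives $\mu(E\cap T^{-j}E)\le C\eta(\eta+\lambda^j)$.

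Take $l=\lfloor\varepsilon^{-1/4}\rfloor$ and $\eta=O(\sqrt\varepsilon)$. By Bonferroni's inequalities, the $\mu$-probability of visiting $E$ within $l$ steps is $(1+o(1))l\eta/\nu$. Outside a negligible set, a visit to $[1-\eta,1)$ leads to $E$ within $L$ steps. So the same formula holds for $[1-\eta,1)$.

Divide time into blocks of length $l$, and bound $\eta_n$ above and below by constants on each block. Removing the hole only shortens intervals, so Lemma 1(a) remains true for the survivors. The first $L$ steps of a block lose mass $O(L\sqrt\varepsilon)$. By Lemma 1(c), they make the surviving measure proportional to $\mu$, up to the same error. These errors sum to $o(1)$. Multiplying the survival probabilities of the blocks proves the lemma. ∎

**Lemma 6.** *Let $n_o$ be the offset time.*

*(a) From a critical segment, $n_o=\tilde O(\varepsilon^{-1/2})$.*

*(b) From a subcritical segment of level $y_*+O(\varepsilon)$, we have $\sqrt{\kappa\varepsilon}\,n_o\to\mathcal R$ in law, with all moments. The level at the offset is $y_++\varepsilon V_+n_o+o(\sqrt\varepsilon)$ in probability.*

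*(c) From any subcritical segment, $\mathbb E|S_{n_o}|^{-1}=\tilde O(1)$.*

*Proof.* Wait until $\zeta=O(1)$. On each segment, compute $v_n$ from its level and the itinerary, using (7) and the kicks. This is accurate to $O(\varepsilon)$. Put

$$\xi_n=\frac{x_n-p(v_n)}{\beta},\qquad \eta_n=\frac{q(v_n-y_+)}{m_1\beta}.$$

Then

$$H_n=H(q\xi_n-1+\eta_n),\qquad \xi_{n+1}=q\xi_n-H_n+O(\varepsilon).$$

By Lemma 2, dropping the $O(\varepsilon)$ term changes the law of $\tilde O(\varepsilon^{-1/2})$ symbols by $o(1)$. The resulting process follows $T$ until $q\xi_n$ lies between $1-\eta_n$ and $1$. If $\eta_n>0$, this event is $T\xi_n\in[1-\eta_n,1)$. It makes $\xi_{n+1}$ negative, so it is the last spike.

In the true process, the probability of staying active for $m$ steps after time $n$ without a spike is $O(\lambda^m\zeta_n)$. So any run of $L$ steps without a spike contains the offset.

(a) Since $y_+>F(J)$, the level increases by at least $c\varepsilon$ per step, apart from kicks. After $\tilde O(\varepsilon^{-1/2})$ steps it exceeds $y_++C\varepsilon$. Restart the comparison there. Then $\eta_n\ge c\varepsilon n$, the mass in $\xi\ge1$ is $o(1)$, and points with $\xi<0$ never spike. By Lemma 5, each further stretch of $2\varepsilon^{-1/2}$ steps ends the burst with conditional probability at least $c$. Repeating this $L$ times proves (a). It also gives the exponential tail needed for the moments in (b).

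(b) Initially the mass outside $[0,1)$ is $o(1)$. There are $O(\varepsilon^{-1/3})$ steps with $\eta_n\le0$, and on them $|\eta_n|=O(\varepsilon^{2/3})$. So they cause a departure from $T$ with probability $o(1)$.

The law of large numbers for $T$ gives $v_n=y_++\varepsilon V_+n+o(\sqrt\varepsilon)$ in probability, uniformly for $n\le C/\sqrt\varepsilon$ up to the last spike. Hence $\eta_n/\nu=\kappa\varepsilon n+o(\sqrt\varepsilon)$. Enclose these holes between deterministic ones and apply Lemma 5. This gives $\mathbb P(\sqrt\varepsilon\,n_o>u)\to e^{-\kappa u^2/2}$.

(c) Just after a spike, $p(v)-x\le\tilde O(\sqrt\varepsilon)$, whereas an offset requires $p(v)-x\ge c$. Thus the last $m$ steps before the offset contain no spike, for a fixed $m$ with $q^{-m}=\tilde O(\sqrt\varepsilon)$. Each segment at time $n-m$ therefore has at most two descendants with offset at time $n$. Counting as in Lemma 1(a), we get

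$$\mathbb E\big[|S_n|^{-1};\,n_o=n\big]\le Cq^{-m}\zeta_{n-m}=\tilde O(\sqrt\varepsilon).$$

By Lemma 4 and (a), only $\tilde O(\varepsilon^{-1/2})$ values of $n$ occur. ∎

*Proof of Theorem 1.* Lemmas 3, 4 and 6 lead from one onset to the next. By Lemma 6(c), the offset segment has length at least $e^{-L}$. So the constants do not deteriorate from cycle to cycle.

Count $n_o$ from time $n_*$. By (9) and Lemma 6(b), the cycle lasts

$$n_*+n_o+\frac{P-B}{\varepsilon}+\frac{V_+}{U_+}n_o+o(\varepsilon^{-1/2}).$$

The limit in Lemma 6(b) is uniform in the segment at time $n_*$, and the limit in Lemma 4 is uniform in the segment at the onset. This gives the stated law and the independence. ∎

The proof also shows that, given the past at an onset, the variance of the next cycle is $(D+o(1))/\varepsilon$, uniformly.

## V. Response of a neuron to a synaptic kick

### A. The forecast

Let $z$ be a point in a burst or in the descent after it. Let $n$ be the first time its free orbit lies in $x<J_{\min}$. Define the *forecast*

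$$\Theta(z)=n-\chi(f^nz).$$

It is the real time at which the clock of the free neuron would reach zero. On discarded orbits we put $\Theta=0$, so that $\Theta=O(1/\varepsilon)$ everywhere.

We have $\Theta=1+\Theta\circ f$. Extend $\Phi$ linearly above $y_+$. On a burst segment of level $v$, Sec. IV gives

$$\Theta=\frac{P-\Phi(v)}\varepsilon+\tilde O(\varepsilon^{-1/2}).\tag{10}$$

Let $W(S)$ be the mean of $\Theta$ over $S$. For a 1-periodic function $\varphi$ with supremum norm and Lipschitz constant at most one, let $W_\varphi(S)$ be the mean of $\varphi(\Theta)$.

Fix $y\in[y_-,y_*]$. Let $R(u)$ be the flat segment of level $y+su$ over $[b(y),d)$. Let $S$ be any flat subcritical segment of level $y+su$ lying over a part of $I_y$. Start the chain of Sec. III for $g_y$ from the projection of $S$. Let $\varsigma$ be the $n$th positive time at which it visits $R_0$, and put

$$X=\sum_{k<\varsigma}\big(y-F(J)+\beta H_k\big).$$

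If $n\le\varepsilon^{-1/5}$ and $u=\tilde O(n)$, then

$$W(S)=\mathbb E\Big[\varsigma+W\big(R(u+X+\tilde O(\varepsilon n^2))\big)\Big]+\tilde O\big(n^2\sqrt\varepsilon/|S|\big).\tag{11}$$

To prove this, note that $\varsigma=\tilde O(n)$ by Lemma 1(c). By (7), the level at time $\varsigma$ is a function of the itinerary, equal to $y+s(u+X)+\tilde O(\varepsilon^2n^2)$. So $\Theta=\varsigma+\Theta\circ f^\varsigma$ is a function of the itinerary and of $x_\varsigma$. By Lemma 2, freezing changes their joint law by $\tilde O(n^2\varepsilon/|S|)$. Under both laws this function equals the same constant up to $\tilde O(\varepsilon^{-1/2})$, by (10). This gives (11). The same formula holds for $W_\varphi$, without the term $\varsigma$.

**Lemma 7.** *There is a number $W_0$ such that every subcritical segment of level $v\le y_*+O(\varepsilon)$ satisfies*

$$W(S)=W_0-\Phi(v)/\varepsilon+\tilde O(1).\tag{12}$$

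*If corresponding ends of two burst segments are at distance at most $\delta=\tilde O(\varepsilon)$, then*

$$|W(S)-W(S')|+|W_\varphi(S)-W_\varphi(S')|=\tilde O\Big(\frac{\delta}{\varepsilon|S|}\Big).\tag{13}$$

*Proof.* Pair the points of $S$ and $S'$ by projection along $\mathbf e$. The unpaired fraction is $O(\delta/|S|)$, and its contribution is allowed in (13).

The eigenvalue of $\mathbf e$ is $1+O(\varepsilon)$, and $f$ is Lipschitz across $x=J_{\min}$. So paired orbits stay $O(\delta)$ apart up to their entry into rest, unless the line $x=d$ separates them. Without separation, their forecasts differ by $O(\delta/\varepsilon)$. By (8), separation at any given step has probability $O(\delta/|S|)$. This proves (13) for $W_\varphi$.

Separations at levels above $y_+-3\varepsilon^{2/3}$ occur in a fixed window of $\tilde O(\varepsilon^{-1/2})$ steps. Each costs $\tilde O(\varepsilon^{-1/2})$ by (10). This proves (13) for segments of level above $y_+-2\varepsilon^{2/3}$.

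Next take a subcritical segment of level $y_*+O(\varepsilon)$, and prepare it as follows. Iterate $\tilde O(1)$ times, until $\zeta=O(1)$ and the segments are flat up to a negligible angle. Replace them by flat segments, using the case of (13) just proved. Remove the mass $\tilde O(\varepsilon)$ outside $I_{y_*}$.

Now (11), with $n=1$ and $y=y_*$, expresses $W(S)$ as $\tilde O(1)$ plus an average of values $W(R(u))$ with $u=\tilde O(1)$. By the same case of (13), all these values equal $W(R(0))+\tilde O(1)$. The formula for $\mathbb En_*$ in Lemma 4 now gives (12).

It remains to treat separations at lower levels. Condition on both itineraries up to the separation. The two points are then uniform on subcritical segments whose levels differ by $\tilde O(\varepsilon)$. These segments are tame, since by (8) those shorter than $e^{-L}|S|$ carry negligible mass. By (12), the conditional cost of a separation is $\tilde O(1)$. Summing over $O(1/\varepsilon)$ steps proves (13). ∎

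### B. The response with an error smaller than one step

The error in (12) is as large as the effect of a kick. We remove it with the two loops of Lemma 1(b). Their values of $X$ are

$$u_2=2(y-F(J))+\beta,\qquad u_3=3(y-F(J))+j\beta,\quad j\in\{1,2\}.$$

By (2), $F(J)-y<y_+-y_-<(2-q)\beta/q<\beta/4$. Hence $u_2>\beta/2$. The derivative of $u_3/u_2$ in $y$ is $(3-2j)\beta/u_2^2$, which is bounded away from zero.

Put $Q=\lfloor\varepsilon^{-1/20}\rfloor$. Call $y\in[y_-,y_+]$ *bad* if $y>y_+-\varepsilon^{1/40}$, or if for one of the two values of $j$ the ratio $u_3/u_2$ is within $1/(kQ)$ of a fraction with denominator $k\le\sqrt Q$. Otherwise call it *good*. The bad levels form $O(Q)$ intervals of total length $O(\varepsilon^{1/40})$.

At a good level, Dirichlet's theorem gives a reduced fraction with denominator $k\in(\sqrt Q,Q]$ within $1/(kQ)$ of $u_3/u_2$. So the first $Q$ multiples of $u_3$ are $O(\varepsilon^{1/40})$-dense modulo $u_2$.

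**Lemma 8.** *(a) Let $S$ be a subcritical segment of good level $y$. Suppose that it is flat up to a negligible angle and lies within $O(\varepsilon)$ of $I_y$. If $S'$ is obtained from $S$ by a kick $\varepsilon K$, then*

$$W(S')-W(S)=-K/V(y)+\tilde O(\varepsilon^{1/40}/|S|).$$

*(b) For every subcritical segment of level at most $y_+-c\varepsilon^{1/50}$,*

$$W_\varphi(S)=\int_0^1\varphi+\tilde O(\varepsilon^{1/40}).$$

*Proof.* Fix a good level $y$. Let $h(u)$ be either $W(R(u))+u/(m_1V(y))$ or $W_\varphi(R(u))$. Put $n=\lfloor\varepsilon^{-1/5}\rfloor$. By Lemma 7 and (6), on a range $|u|=\tilde O(n)$ both the oscillation and the Lipschitz constant of $h$ are $\tilde O(1)$.

Let $X_1,X_2,\dots$ be the values of $X$ on successive excursions from $R_0$. They are independent and identically distributed. By Kac's formula, $\mathbb EX_1$ is $m_1V(y)$ times the mean length of an excursion. So the term $\varsigma$ in (11) cancels, and for $|u|\le\varepsilon^{-1/10}$ we get

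$$h(u)=\mathbb E\,h(u+X_1+\dots+X_n)+\tilde O(\varepsilon^{1/10}).$$

The same holds with $n-1$ in place of $n$.

We now use a device familiar from coupling proofs of the renewal theorem [21]. Fix one of the loops, with value $u_l$ and probability $q^{-l}$. Compare

$$X_1+\dots+X_n\qquad\text{and}\qquad u_l+X_1+\dots+X_{n-1}.$$

Given the number of excursions that differ from this loop, the two sums have the same law. That number is binomial, with $n$ trials for the first sum and $n-1$ for the second. So the laws of the sums differ by $O(n^{-1/2})$ in total variation. Therefore

$$h(u+u_l)-h(u)=\tilde O(\varepsilon^{1/10}),\qquad l=2,3.$$

Any $u=\tilde O(1)$ can be reached from $0$, up to $O(\varepsilon^{1/40})$, by $O(Q)$ steps $\pm u_2,\pm u_3$. Hence

$$h(u)-h(0)=\tilde O(\varepsilon^{1/40})\qquad\text{for }u=\tilde O(1).\tag{14}$$

(a) If $|S|<\varepsilon^{1/40}$, the assertion follows from (12). Otherwise flatten both segments and trim them to $I_y$, at a cost $\tilde O(\sqrt\varepsilon/|S|)$. They have the same projection. So (11) with $n=1$ uses the same $\varsigma$ and $X$ for both. Their values of $u$ differ by $\varepsilon K/s=m_1K+O(\varepsilon)$. Now apply (14).

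(b) Choose a good level $y=y_+-O(\varepsilon^{1/40})$. Pair $R(0)$ with $R(u)$ along $\mathbf e$, for $0\le u\le m_1U_+$. The orbits enter rest within $O(\varepsilon^{1/40-1})$ steps, so they separate with probability $O(\varepsilon^{1/40})$.

If they do not separate, they arrive with $y$-coordinates differing by $su(1+O(\varepsilon^{1/40}))$ and $x$-coordinates differing by $O(\varepsilon)$. By (9), their forecasts differ by $u/(m_1U_+)+O(\varepsilon^{1/40})$.

By (14), the mean of $\varphi(\Theta+t)$ over $R(0)$ is therefore independent of $t\in[0,1]$, up to $\tilde O(\varepsilon^{1/40})$. Integrating in $t$ proves (b) for $R(0)$. Then (14) proves it for $R(u)$ with $u=\tilde O(1)$. For a general $S$, iterate until the level reaches $y$, prepare the segments as in Lemma 7, and use (11) with $n=1$. ∎

### C. The mean period

Take a free orbit on the slow line, with $n-\chi(z_n)=t$. Let $\tau$ be its onset time, and put

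$$\ell(t)=\tau+\Theta(z_\tau)-t,\qquad \Pi_\varepsilon=\int_0^1\ell .$$

The function $\ell$ is 1-periodic. It measures the time from one zero of the clock to the next.

By Lemma 3 and (12), the mean of $\ell$ over any interval of length at least $e^{-L}$ is $W_0+\tilde O(1)$. Hence

$$\Pi_\varepsilon=W_0+\tilde O(1)=P/\varepsilon+\tilde O(\varepsilon^{-1/2}).$$

Also, the primitive of $\ell-\Pi_\varepsilon$ is $\tilde O(1)$-Lipschitz, up to a negligible additive error.

Suppose that a random variable $t$ has, modulo 1, a density of variation $\tilde O(1)$. Suppose also that $\mathbb E\varphi(t)=\int_0^1\varphi+\tilde O(\varepsilon^{1/40})$ for all $\varphi$ as above. Then

$$\mathbb E\,\ell(t)=\Pi_\varepsilon+\tilde O(\varepsilon^{1/80}).\tag{15}$$

Indeed, convolve $\ell-\Pi_\varepsilon$ twice with the uniform density on $[0,\eta]$. The result has integral zero and Lipschitz constant $\tilde O(1/\eta)$. So its expectation is $\tilde O(\varepsilon^{1/40}/\eta)$. The convolution changes the primitive by $\tilde O(\eta)$. By integration by parts, it changes the expectation by $\tilde O(\eta)$. Take $\eta=\varepsilon^{1/80}$.

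## VI. Phase equations of the network

### A. One cycle

Define a martingale $M_i$, equal to zero up to time $\tau_i^1$, as follows. If neuron $i$ is active at time $n$, let $S^-$ be its segment at time $n+1$ before any kick. Put

$$M_i(n+1)-M_i(n)=W(S^-)-\mathbb E\big(W(S^-)\mid\mathcal F_n\big).$$

The conditional expectation equals $W(S_i(n))-1$. At all other times $M_i$ does not change. The neurons are conditionally independent, so different $M_i$ have zero predictable covariation.

Put $\tilde\tau_i^k=\tau_i^k+W(S_i(\tau_i^k))$. By (12), $\tilde\tau_i^k=\tau_i^k+\Pi_\varepsilon+\tilde O(1)$. Define $A_i^k$ by

$$\tilde\tau_i^{k+1}-\tilde\tau_i^k=\Pi_\varepsilon+M_i(\tau_i^{k+1})-M_i(\tau_i^k)+A_i^k.\tag{16}$$

For $k\ge3$, let $\Delta_{ij}^k=\varepsilon(\tau-\tau_i^k)$, where $\tau$ is the last onset of $j$ up to time $\tau_i^k$. By Sec. IV, the kicks from $j$ in the coming cycle of $i$ arrive at the phases $\Delta_{ij}^k$ and $\Delta_{ij}^k+B$, modulo $P$ and up to $\tilde O(\sqrt\varepsilon)$.

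Let $\mathcal B$ be the set of phases within $\varepsilon^{1/50}$ of $0$ or $B$, or within $\varepsilon^{1/4}$ of $\Phi(y)$ for a bad level $y$. It consists of $O(Q)$ arcs of total length $O(\varepsilon^{1/50})$. Call the cycle *good* if $k\ge3$ and neither $\Delta_{ij}^k$ nor $\Delta_{ij}^k+B$ lies in $\mathcal B$, for every $j\ne i$. This is decided at time $\tau_i^k$.

**Lemma 9.** *Given the past at time $\tau_i^k$, we have $A_i^k=\tilde O(\varepsilon^{-1/2})$ and $\mathbb E|A_i^k|=\tilde O(1)$. For a good cycle,*

$$\mathbb EA_i^k=-\sum_{j\ne i}K_{ij}\Gamma(\Delta_{ij}^k)+\tilde O(\varepsilon^{1/80}).$$

*Proof.* Condition also on the states of the other neurons at time $\tau_i^k$. Let $n_o$ be the offset time. Telescoping $n+W(S_i(n))$ shows that $A_i^k$ is the sum of the changes of $W$ at the kicks up to time $n_o$, plus

$$\tilde\tau_i^{k+1}-n_o-W(S_i(n_o))-\Pi_\varepsilon.\tag{17}$$

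The quantity (17) is $\tilde O(1)$ by Lemma 3, since $\Theta$ varies by $O(1)$ on the offset segment. A kick at the offset contributes $O(1)$. A kick below level $y_*$ contributes $\tilde O(1)$, by (12).

Any other kick occurs at a fixed time at which $\zeta=O(1)$. It contributes $\tilde O(\varepsilon^{-1/2})$ by (10), and $\tilde O(1)$ in absolute mean by (13). This proves the general bounds.

Now let the cycle be good. A kick $\varepsilon K$ at a phase $\phi$ of the burst meets a segment as in Lemma 8(a), at a fixed time with $\zeta=O(1)$. Its mean contribution is $-KZ(\phi)+\tilde O(\varepsilon^{1/40})$.

The remaining kicks occur well inside the rest period. They are fixed once the itinerary of neuron $i$ up to its entry into rest is given. Let $t$ be the value of $n-\chi(z_n)$ after these kicks. By (9),

$$t=n_o+\Theta(z_{n_o})-\sum_{\text{rest kicks}}KZ(\phi)+\tilde O(\sqrt\varepsilon),\tag{18}$$

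where the sum is evaluated at the phases predicted at time $\tau_i^k$.

We check the two hypotheses of (15). Lemma 8(b), applied after the last kick of the burst, or at the onset if there is none, shows that $n_o+\Theta(z_{n_o})$ is equidistributed modulo 1 with the required error. By (18), so is $t$.

On each segment $S$ entering rest, $t$ is an affine function of $\log\Lambda$. It therefore has a monotone density of bounded distortion, on an interval of length comparable with $|S|$. Each offset segment produces $O(1)$ such segments. By Lemma 6(c), the density of $t$ has variation $\tilde O(1)$. So (15) applies.

No kick occurs in the last $c\varepsilon^{1/50-1}$ steps of the cycle. Just before the corner, the segment is therefore within $\exp(-\varepsilon^{-1/2})$ of the segment of the slow line with the same clock values. Follow both for the $O(L)$ steps up to their onsets. Apart from negligible mass, they give tame segments that are still exponentially close. By (13) and the definition of $\ell$,

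$$\mathbb E\tilde\tau_i^{k+1}=\mathbb E[t+\ell(t)].$$

By (15) and (18), the mean of (17) is $-\sum KZ(\phi)+\tilde O(\varepsilon^{1/80})$, where the sum is over the rest kicks.

Thus every kick $\varepsilon K$ at phase $\phi$ contributes $-KZ(\phi)$. Neuron $j$ gives the kick $-\varepsilon K_{ij}$ at phase $\Delta_{ij}^k$ and the kick $\varepsilon K_{ij}$ at phase $\Delta_{ij}^k+B$. By (4), the lemma follows. ∎

### B. Proof of Theorem 2

We use the time $t=\varepsilon^2n/P$, on a bounded interval. Each cycle lasts $\varepsilon(1+o(1))$ in this time.

*The noise.* By Sec. IV and (10), $M_i$ oscillates by $\tilde O(\varepsilon^{-1/2})$ within a cycle. By Lemma 9, $\mathbb E(A_i^k)^2=\tilde O(\varepsilon^{-1/2})$. So (16) and the remark after the proof of Theorem 1 show that the increment of $M_i$ over a cycle has conditional variance $(D+o(1))/\varepsilon$.

By the oscillation bound, the predictable quadratic variation over a cycle has second moment $\tilde O(\varepsilon^{-2})$. Summing over cycles and applying Chebyshev's inequality, we see that the predictable quadratic variation of $\varepsilon M_i$ tends to $Dt$. Hence $(-\varepsilon M_i)_i$ converges to $(\sqrt D\,w_i)_i$.

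*Bad cycles are rare.* Put

$$\hat\psi_i(n)=\psi_i^\varepsilon(0)-\varepsilon M_i(n)-\varepsilon\sum_{k:\,\tau_i^{k+1}\le n}A_i^k .$$

By (16), during the $k$th cycle this equals $\varepsilon(k\Pi_\varepsilon-\tau_i^k)+\tilde O(\sqrt\varepsilon)$. For now we count only cycles that begin before some $|\hat\psi_i|$ exceeds $L$.

Fix $i\ne j$, and let $Y_k=(\hat\psi_i-\hat\psi_j)(\tau_i^k)$ for $k\ge3$. For the cycles counted, $Y_k\equiv\Delta_{ij}^k+\tilde O(\sqrt\varepsilon)$ modulo $P$.

Write $Y_{k+1}-Y_k=Y_k'+Y_k''$, where $Y_k'$ is the martingale part. Both terms are $\tilde O(\sqrt\varepsilon)$. Since $M_i$ and $M_j$ are orthogonal, the conditional variance of $Y_k'$ is at least $c\varepsilon$. By Lemma 9, $\sum_k\mathbb E|Y_k''|=\tilde O(1)$.

Lift $\mathcal B\cup(\mathcal B-B)$ to $[-3L,3L]$ and enlarge it by $\varepsilon^{1/4}$. Let $\Psi$ be a convex function whose second derivative is the indicator of this set, with $\Psi'(0)=0$. Then $\sup|\Psi'|=\tilde O(\varepsilon^{1/50})$, and

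$$\Psi(Y_{k+1})-\Psi(Y_k)\ge\Psi'(Y_k)Y_k'+\tfrac12(Y_k')^2\,1_{\{k\text{ is counted and is bad because of }j\}}-\sup|\Psi'|\,|Y_k''|.$$

Sum over $k$ and take expectations. The total change of $Y_k$ has absolute mean $\tilde O(1)$, so the left side is $\tilde O(\varepsilon^{1/50})$. It follows that the expected number of bad cycles is $\tilde O(\varepsilon^{1/50-1})$.

*The drift.* Replace each $A_i^k$ by its conditional mean. The resulting change in $\hat\psi_i$ is a martingale in $k$ of variance $\tilde O(\sqrt\varepsilon)$. Lemma 9 and the count of bad cycles now give, uniformly in probability,

$$\hat\psi_i(n)=\psi_i^\varepsilon(0)+\varepsilon\sum_{k\ge3:\,\tau_i^{k+1}\le n}\ \sum_{j\ne i}K_{ij}\Gamma(\Delta_{ij}^k)-\varepsilon M_i(n)+o(1).$$

Since $\Gamma$ is bounded, the bound $L$ is reached with probability $o(1)$, and the processes are tight with continuous limits. By Sec. IV, $\psi_i^\varepsilon(0)$ tends to the initial phase. By uniform integrability, the $w_i$ are martingales in the joint filtration of any limit.

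In such a limit, $\psi_i-\psi_j$ is a continuous semimartingale with quadratic variation $2Dt$. By the occupation formula, it spends zero time at the discontinuities $0,\pm B$ of $\Gamma$, taken modulo $P$. So the sums converge to the integrals in (5).

Equation (5) has bounded measurable drift and constant nondegenerate noise. By Girsanov's theorem its solution is unique in law, so the whole family converges. Finally, $\varepsilon^2\tau_i^k/P\to t$ uniformly for $k=1+\lfloor t/\varepsilon\rfloor$. Hence $\psi^\varepsilon$ has the same limit. ∎

## VII. Regimes of activity of two coupled neurons

Put

$$G(\psi)=\int_\psi^{\psi+B}Z,\qquad \Lambda_0=\frac1{V_-}+\frac1{V_+}+\frac1{U_-}+\frac1{U_+}.$$

**Corollary.** *Let $N=2$, under the assumptions of Theorem 2. Let first $\varepsilon\to0$ and then $t\to\infty$. The law of $\psi=\psi_1-\psi_2$ modulo $P$ tends to the law with density proportional to*

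$$\exp\frac{K_{12}G(\psi)+K_{21}G(-\psi)}{D}.\tag{19}$$

*For $K_{12}=K_{21}=K$, this law has the following properties.*

*(i) It is uniform for $K=0$.*

*(ii) As $K\to+\infty$ it concentrates at $\psi=0$. With $|\psi|\le P/2$, the law of $K\psi$ tends to the law with density proportional to $\exp(-\Lambda_0|\cdot|/D)$.*

*(iii) If $2B<P$, then as $K\to-\infty$ it concentrates with equal weights at $\psi=\pm B$.*

*Proof.* We have $G'=\Gamma$. By (5), $\psi$ is a diffusion on the circle with noise $\sqrt{2D}$, and its drift is the derivative of the periodic function $K_{12}G(\psi)+K_{21}G(-\psi)$. This gives (19) and (i).

The function $Z$ is positive on $(0,B)$ and negative on $(B,P)$. So $G$ has its only global maximum at $0$. Near that point,

$$G(\psi)+G(-\psi)=2G(0)-\Lambda_0|\psi|+o(|\psi|).$$

Laplace's method gives (ii).

Let $2B<P$. For $0<\psi<B$, the derivative of $G(\psi)+G(-\psi)$ is

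$$Z(\psi+B)-Z(\psi)-Z(B-\psi)+Z(-\psi),$$

and all four terms are negative. On $(B,P)$ we have $Z(\phi)=-e^{(\phi-B)/m_0}/U_+$. Hence $G(\psi)+G(-\psi)$ is strictly concave on $[B,P-B]$. By symmetry its minima are exactly $\pm B$, which proves (iii). ∎

The condition $2B<P$ holds when $J$ is close to $J_{\min}$, because $P$ then diverges while $B$ stays bounded. Under this condition and for $K>0$, the same concavity gives the density a second, lower local maximum at $\psi=P/2$. Anti-phase bursting under excitation was observed in simulations of another map-based model in [5].

## VIII. Conclusion

We have derived noisy phase equations for a deterministic network of chaotically bursting neurons. Their coefficients are determined by the parameters and by the statistics of the one-dimensional Lorenz-type map. The delayed crisis contributes to the phase diffusion at the same order as the whole preceding burst.

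The results are asymptotic as $\varepsilon\to0$, with $N$ fixed. They concern the piecewise linear map under (2) and the synapses (3). Gap junctions and synapses triggered by single spikes are not covered. The table lists the stationary regimes of the limiting equation for two neurons with symmetric coupling $\varepsilon K$.

| Coupling | Law of the phase difference | Regime of activity |
|---|---|---|
| $K=0$ | Uniform | Unsynchronized bursts |
| Finite $K\ne0$ | Density (19) | Preferred phase differences, with phase slips |
| $K\to+\infty$ | Concentrated at $0$, with width $D/(K\Lambda_0)$ | In-phase bursts |
| $K\to-\infty$, $2B<P$ | Concentrated at $\pm B$ | One burst begins as the other ends |
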